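# A SHORT PROOF OF THE CONVERGENCE RATE OF MIXED-SCORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network on $n$ nodes in which each node $i$ divides its membership among $K$ communities according to a Probability Mass Function (PMF) $\pi_i$. Jin, Ke and Luo introduced the Mixed-SCORE estimator of the $\pi_i$ and derived its rate under the Degree Corrected Mixed Membership model. We give a short proof of their main theorem.

The proof does not use the eigenvectors of the expected adjacency matrix. The eigenvalue equation of the observed matrix already supplies a simplex near which the eigenvector ratios lie, and we compare the algorithm with this random simplex. No eigenvector perturbation theorem or alignment by a rotation is needed. The eigengap assumption can be dropped, and the general bound improves by a factor of $\log(n)$.

## 1. Introduction

Estimating mixed memberships from one observed network is a basic problem in network analysis. Mixed-SCORE, due to Jin, Ke and Luo [6], applies the SCORE normalization of Jin [5] to the leading eigenvectors, fits a simplex to the resulting points, and converts barycentric coordinates into memberships. The main result of [6], Theorem 1.2 there, bounds the mean squared error. Theorem 1.3 there is a companion for networks with few mixed nodes.

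We prove both results. Three observations shorten the argument.

- **A random simplex.** Any well-conditioned simplex that encodes the memberships can serve as the reference, even if it depends on the data.
- **First moments.** A $k$-means center is an average, so its error is controlled by the mean error of the points. Truncating the ratios costs nothing in this mean.
- **One linear system.** Membership reconstruction amounts to solving a $K\times K$ system and normalizing the solution.

### 1.1. The Degree Corrected Mixed Membership (DCMM) model

Fix $K\ge2$ and a symmetric, nonnegative, nonsingular and irreducible matrix $P\in\mathbb R^{K,K}$ whose diagonal entries equal 1. Let $\theta\in\mathbb R^n$ have positive entries, and put $\Theta=\mathrm{diag}(\theta)$ and $\Pi=[\pi_1,\dots,\pi_n]'$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries $A(i,j)$, $i<j$, are independent Bernoulli variables with means $\Omega(i,j)$, where
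$$
\Omega=\Theta\Pi P\Pi'\Theta .
$$
Let $e_k$ denote the $k$-th standard basis vector. The pure nodes of community $k$ form the set $\mathcal N_k=\{i:\pi_i=e_k\}$. The nodes in no $\mathcal N_k$ are mixed, and form the set $\mathcal M$.

### 1.2. Mixed-SCORE and its Vertices Hunting algorithm

We attach a first coordinate 1 to the ratio vectors of [6]. This has no effect on distances, averages or convex combinations. For a vector $y$ with at least one positive entry, let $y_+$ be its entrywise positive part and let $N(y)=y_+/\|y_+\|_1$.

- **SCORE step.** Let $\hat\Lambda=\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_K)$ hold the $K$ eigenvalues of $A$ of largest magnitude, with orthonormal eigenvectors $U=[\hat\xi_1,\dots,\hat\xi_K]$. As in [6], the first pair is the Perron pair: $\hat\lambda_1=\|A\|$ and $\hat\xi_1\ge0$. Set $\hat r_i(1)=1$. For $2\le k\le K$, let $\hat r_i(k)$ be $\hat\xi_k(i)/\hat\xi_1(i)$ truncated to $[-T,T]$, where $T=\sqrt{\log(n)}$. If the denominator vanishes, any value in $[-T,T]$ may be used.

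- **Vertices Hunting step.** Run $k$-means: minimize $\sum_i\mathrm{dist}(\hat r_i,Q)^2$ over sets $Q$ of at most $L$ centers, and call the minimum $\epsilon_L$. From a minimizing $Q$, select $K$ centers $\hat v_1,\dots,\hat v_K$ that minimize
$$
\max_{q\in Q}\ \mathrm{dist}\big(q,\mathrm{conv}\{\hat v_1,\dots,\hat v_K\}\big). \tag{1.1}
$$

- **Membership Reconstruction step.** Put $\hat b_1(k)=(\hat v_k'\hat\Lambda\hat v_k)^{-1/2}$ and solve $\hat r_i=\sum_k\hat w_i(k)\hat v_k$. The first coordinate forces $\sum_k\hat w_i(k)=1$. Output
$$
\hat\pi_i=N\big((\hat w_i(k)/\hat b_1(k))_{1\le k\le K}\big).
$$

The data-driven number of centers is
$$
\hat L_n(A)=\min\{L\ge K+1:\ \epsilon_L<\epsilon_{L-1}/\log(\log(n))\}. \tag{1.2}
$$

**Remark.** Display (1.17) of [6] compares $\epsilon_{L+1}$ with $\epsilon_L$, which is an index slip. In the notation of Section 1.4, Lemma 2.5 shows that the printed rule returns $K+L_0-1$ whenever $L_0\ge2$, whereas the statement and proof in [6] use $K+L_0$. Rule (1.2) corrects the index.

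**Remark.** For a disconnected network, [6] passes to the giant component. Section 4.7 shows that this happens with probability $o(n^{-3})$, so our theorems also hold under that convention.

### 1.3. A random simplex

Rescale by setting
$$
X=\Theta\Pi/\|\theta\|,\qquad Z=(A-\Omega)/\|\theta\|^2,\qquad D=\hat\Lambda/\|\theta\|^2 .
$$
The equation $AU=U\hat\Lambda$ becomes $UD=(XPX'+Z)U$. When $D$ is invertible, this says
$$
U=XB+E,\qquad\text{where}\quad B=PX'UD^{-1},\quad E=ZUD^{-1}. \tag{1.3}
$$
Let $b$ be the first column of $B$. For a PMF $\pi$, define
$$
f(\pi)=\frac{B'\pi}{b'\pi},\qquad\text{and put}\quad r_i=f(\pi_i),\quad v_k=f(e_k). \tag{1.4}
$$
Thus $r_i$ is row $i$ of $XB$ divided by its first entry. The simplex with vertices $v_1,\dots,v_K$ takes the place of the Ideal Simplex of [6].

### 1.4. Main results

Let $(\Theta,\Pi)$ vary with $n$, and let $\theta_{\min}$ and $\theta_{\max}$ be the extreme entries of $\theta$. Throughout, we assume that for positive constants $c_1,c_2,c_3$ and every $k$,
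$$
|\mathcal N_k|\ge c_1n,\qquad \sum_{i\in\mathcal N_k}\theta^2(i)\ge c_2\|\theta\|^2,\qquad\theta_{\max}\le c_3, \tag{1.5}
$$
and that
$$
\log(n)\,\mathrm{err}_n\to0,\qquad\text{where}\quad \mathrm{err}_n=\frac{\log(n)\sqrt{\theta_{\max}\|\theta\|_1}}{\sqrt n\,\theta_{\min}\|\theta\|}. \tag{1.6}
$$

In Case (A), the mixed nodes split into a fixed number $L_0\ge1$ of groups $\mathcal M_1,\dots,\mathcal M_{L_0}$. There are PMFs $\gamma_1,\dots,\gamma_{L_0}$ and constants $c_4,c_5>0$ such that
$$
e_1,\dots,e_K,\gamma_1,\dots,\gamma_{L_0}\ \text{ are pairwise at distance at least } c_4, \tag{1.7}
$$
and, for every $\ell$,
$$
|\mathcal M_\ell|\ge c_5|\mathcal M|\ge n\log(n)\,\mathrm{err}_n^2,\qquad \max_{i\in\mathcal M_\ell}\|\pi_i-\gamma_\ell\|\le1/\log(n). \tag{1.8}
$$

**Theorem 1.1.** *Assume (1.5)–(1.8), and run Mixed-SCORE with $L=\hat L_n(A)$. With probability $1-o(n^{-3})$, we have $\hat L_n(A)=K+L_0$ and, up to a relabeling of the communities,*
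$$
\frac1n\sum_{i=1}^n\|\hat\pi_i-\pi_i\|^2\le C\,\frac{\mathrm{err}_n^2}{\log(n)}. \tag{1.9}
$$

The right side is at most $C\,\mathrm{err}_n^2$. If $\theta_{\max}\le C\theta_{\min}$, it is at most $C\log(n)/(n\theta_{\max}^2)$. Hence Theorem 1.1 contains both conclusions of [6, Theorem 1.2]. Its hypotheses are those of [6], with the eigengap condition (1.21) of that paper omitted.

In Case (B), we assume $|\mathcal M|\le Cn\,\mathrm{err}_n^2$ in place of (1.7)–(1.8).

**Theorem 1.2.** *Assume (1.5)–(1.6) and Case (B), and run Mixed-SCORE with $L=K$. With probability $1-o(n^{-3})$, (1.9) holds up to a relabeling of the communities.*

### 1.5. Summary

One bound on $\|A-\Omega\|$ is all the probability that the argument needs. Given that bound, (1.3) shows that $\hat r_i$ is close to $r_i$ on average. Averaging within clusters then locates the $v_k$, and rescaling them recovers $B$. Besides the existence of the Perron pair, we quote only Weyl's inequality and the matrix Bernstein inequality, both of which [6] also uses.

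### 1.6. Content and notations

Section 2 states the lemmas and deduces the theorems. Section 3 discusses earlier work, and Section 4 proves the lemmas.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change between occurrences. They depend only on $K$, $P$, $L_0$ and the constants in the hypotheses. We always take $n$ large, and every $o(1)$ is uniform over nodes and over the event in Lemma 2.1.

## 2. Proof of Theorems 1.1–1.2

Put $\delta=\mathrm{err}_n/\sqrt{\log(n)}$ and $\kappa=\sqrt n\,\theta_{\min}/\|\theta\|\le1$. By (1.6),
$$
\mathrm{err}_n^2\le\delta,\qquad T\delta\le \mathrm{err}_n\to0. \tag{2.1}
$$

### 2.1. Spectral analysis

**Lemma 2.1.** *With probability at least $1-2n^{-4}$, $\|Z\|\le C\kappa\delta$.*

We work on this event from now on. The remaining steps are deterministic, so the dependence of $B$ on $A$ is harmless.

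**Lemma 2.2.** *The matrices $D$ and $B$ are invertible, and*

- (a) $\|D\|,\|D^{-1}\|,\|B\|,\|B^{-1}\|\le C$ *and* $\|E\|\le C\kappa\delta$;
- (b) $\|BDB'-P\|\le C\delta$;
- (c) $b(k)\ge c$ *for every $k$.*

In particular, $c\le b'\pi\le C$ for every PMF $\pi$, so $f$ is well defined.

We will twice use the following inequality. For a PMF $\pi$, a number $s>0$ and a vector $y$ with a positive entry,
$$
\|N(y)-\pi\|_1\le2\|sy-\pi\|_1. \tag{2.2}
$$
Since $N(sy)=N(y)$, it is enough to check this for $s=1$. In that case $\|N(y)-y_+\|_1=\big|1-\|y_+\|_1\big|\le\|y_+-\pi\|_1\le\|y-\pi\|_1$, and the triangle inequality gives (2.2).

**Lemma 2.3.** *The map $f$ takes values in $\mathrm{conv}\{v_1,\dots,v_K\}$ and sends convex sets to convex sets. For all PMFs $\pi,\tilde\pi$,*
$$
\|f(\pi)\|\le C,\qquad c\|\pi-\tilde\pi\|\le\|f(\pi)-f(\tilde\pi)\|\le C\|\pi-\tilde\pi\|.
$$

**Lemma 2.4.** *The errors $h_i=\|\hat r_i-r_i\|$ satisfy*
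$$
\sum_i\min\{h_i,1\}^2\le Cn\delta^2,\qquad\sum_ih_i\le Cn\delta,\qquad\sum_ih_i^2\le Cn\,\mathrm{err}_n^2 .
$$

### 2.2. Analysis of the Vertices Hunting algorithm

Set $L_0=0$ in Case (B), and let $J=K+L_0$. Define groups $S_j$ and target points $m_j$, $1\le j\le J$, by
$$
(S_k,m_k)=(\mathcal N_k,v_k)\quad(k\le K),\qquad (S_{K+\ell},m_{K+\ell})=(\mathcal M_\ell,f(\gamma_\ell))\quad(\ell\le L_0).
$$
By Lemma 2.3 and the hypotheses, there is a constant $g>0$ such that
$$
\|m_j-m_\ell\|\ge g\quad(j\ne\ell),\qquad\|r_i-m_j\|\le C/\log(n)\quad(i\in S_j). \tag{2.3}
$$

**Lemma 2.5.** *In both cases, $k$-means with $L=J$ returns $J$ centers, which can be labeled $\hat m_1,\dots,\hat m_J$ so that $\max_j\|\hat m_j-m_j\|=o(1)$. In Case (A),*
$$
c|\mathcal M|\le\epsilon_L\le C|\mathcal M|\quad(K\le L<J),\qquad\epsilon_J\le C|\mathcal M|/\log(n),
$$
*and therefore $\hat L_n(A)=J$.*

**Lemma 2.6.** *In both cases, Vertices Hunting with $L=J$ selects $\hat v_k=\hat m_k$, $1\le k\le K$, up to order, and $\max_k\|\hat v_k-v_k\|\le C\delta$.*

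### 2.3. Proof of Theorems 1.1–1.2

By Lemma 2.5, the algorithm uses $L=J$ in both theorems. Label the vertices as in Lemma 2.6.

Row $k$ of $B$ is $b(k)v_k'$. Since $P(k,k)=1$, Lemmas 2.2 and 2.6 give
$$
b^2(k)\,\hat v_k'D\hat v_k=(BDB')(k,k)+O(\delta)=1+O(\delta).
$$
So $\beta_k=(\hat v_k'D\hat v_k)^{-1/2}=\|\theta\|\hat b_1(k)$ is well defined and equals $b(k)+O(\delta)$. The matrix $\hat B$ with rows $\beta_k\hat v_k'$ therefore satisfies
$$
\|\hat B-B\|\le C\delta,\qquad\|\hat B^{-1}\|\le C.
$$
In particular, the estimated simplex is nondegenerate.

Let $y_i(k)=\hat w_i(k)/\beta_k$. The reconstruction step says exactly that $\hat B'y_i=\hat r_i$ and $\hat\pi_i=N(y_i)$. With $s_i=b'\pi_i$ we have $s_ir_i=B'\pi_i$, and hence
$$
s_iy_i-\pi_i=(\hat B')^{-1}\big[s_i(\hat r_i-r_i)+(B-\hat B)'\pi_i\big].
$$
By (2.2), $\|\hat\pi_i-\pi_i\|\le C(h_i+\delta)$. Two PMFs are at distance at most 2, so
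$$
\|\hat\pi_i-\pi_i\|\le C\min\{h_i,1\}+C\delta .
$$
Square this and average over $i$. By Lemma 2.4, the result is at most $C\delta^2$, which is (1.9). $\square$

## 3. Discussion

The model, the estimator, the simplex geometry and the original theorems are due to Jin, Ke and Luo [6]. Their proof first studies the eigenvectors of $\Omega$, using a compactness argument to bound the Perron vector from below. It then applies the sin-theta theorem [2] separately to the leading eigenvalue, the other positive eigenvalues and the negative eigenvalues, and carries the resulting rotation through the remaining steps. Identity (1.3) and Lemma 2.2 replace all of this. Their analysis of the $k$-means centers has two regimes and four types of nodes, which Lemma 2.6 replaces by one average.

The present argument also settles two points in the statement of [6, Theorem 1.2]. The proof there ends with the bound $C\,\mathrm{err}_n^2$, which for comparable degree parameters is one logarithm larger than the second assertion of the theorem. Lemma 2.4 recovers that logarithm. Also, the hypotheses allow $\gamma_\ell$ to lie on a face of the probability simplex, and our treatment of (1.1) covers this case.

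The closest precedent for (1.4) is Jiang and Ke [4, Theorem 4.1]. For semi-supervised estimation, they observe that the normalized vectors $U'\Omega e_i$ have a simplex structure for a general projection matrix $U$, provided the denominators are positive, and they deduce exact recovery in the noiseless case. Lemma 2.2 proves positivity and good conditioning when $U$ is the empirical eigenvector matrix. It also gives $BDB'\approx P$, which fixes the scale of each vertex without labeled nodes.

Several other ingredients are familiar. Working with the residual of an eigenvalue equation goes back at least to Davis and Kahan [2]. Comparing the optimal $k$-means cost with that of the true centers, and counting misassigned points, are standard steps; see Jin [5] and Lei and Rinaldo [10]. Kumar and Kannan [9] sharpen rough centers by using the fact that they are cluster means.

Later work, including the journal version [7] of [6], Mao, Sarkar and Chakrabarti [11], and Ke and Wang [8], relies on entrywise eigenvector bounds. These give node-wise guarantees and cover other parameter regimes, which we do not address. The theorems considered here need no such bounds.

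Finally, a sharper noise bound can be inserted with no other change. Let $W$ be symmetric with independent centered entries bounded by 1 in magnitude, and let $\sigma^2=\max_i\sum_j\mathbb EW^2(i,j)$. Bandeira and van Handel [1, Corollary 3.12 and Remark 3.13] show that $\mathbb P(\|W\|>C_0\sigma+t)\le ne^{-t^2/C_0}$ for all $t\ge0$, with $C_0$ absolute. Using this in Section 4.1 gives Lemma 2.1 with $\delta=\mathrm{err}_n/\log(n)$. The later steps use only (2.1), which still holds. The right side of (1.9) then becomes $C\,\mathrm{err}_n^2/\log^2(n)$, or $C/(n\theta_{\max}^2)$ for comparable degree parameters.

## 4. Appendix

### 4.1. Proof of Lemma 2.1

The matrix Bernstein inequality [12, Theorem 1.4] states that independent, centered, symmetric $n\times n$ matrices $Y_a$ with $\|Y_a\|\le1$ satisfy
$$
\mathbb P\Big(\Big\|\sum_aY_a\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{\sigma^2+t/3}\Big),\qquad\sigma^2=\Big\|\sum_a\mathbb EY_a^2\Big\|.
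$$
Let $\nu=\theta_{\max}\|\theta\|_1$. Then
$$
\nu\ge\|\theta\|^2\ge n\theta_{\min}^2\ge\log(n)/\delta^2, \tag{4.1}
$$
where the last inequality follows from the first and the definition of $\delta$. Apply the Bernstein inequality to the matrices $(A(i,j)-\Omega(i,j))(e_ie_j'+e_je_i')$, $i<j$. Here $\sigma^2\le\max_i\sum_j\Omega(i,j)\le C\nu$. Take $t=C_0\sqrt{\nu\log(n)}$, which is $o(\nu)$ by (4.1). For a large constant $C_0$, we get $\|A-\mathbb EA\|\le t$ with probability at least $1-2n^{-4}$.

The matrix $\Omega-\mathbb EA$ is diagonal with bounded entries. Thus $\|Z\|\le C\sqrt{\nu\log(n)}/\|\theta\|^2=C\kappa\delta$. $\square$

### 4.2. Proof of Lemma 2.2

Let $G=X'X=\|\theta\|^{-2}\sum_i\theta^2(i)\pi_i\pi_i'$. Its trace is at most 1, so $\|X\|\le1$. Keeping only the pure nodes in the sum shows that $G-c_2I$ is positive semidefinite and has nonnegative entries.

(a) The $K$ largest singular values of $XPX'$ lie between $c_2/\|P^{-1}\|$ and $\|P\|$. By Weyl's inequality [3], adding $Z$ moves each singular value by at most $\|Z\|=o(1)$. Hence $\|D\|,\|D^{-1}\|\le C$, and (1.3) gives the bounds on $\|B\|$ and $\|E\|$. For every $y$,
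$$
\|y\|=\|Uy\|\le\|By\|+\|E\|\,\|y\|,
$$
so $B$ is invertible and $\|B^{-1}\|\le2$.

(b) Multiplying (1.3) by $U'$ gives $U'X=(I-U'E)B^{-1}$. By definition, $DB'=U'XP$. Therefore
$$
BDB'=P-BU'EB^{-1}P,
$$
and the last term has norm at most $C\delta$.

(c) The first column of $BD=PX'U$ reads
$$
D(1,1)\,b=PX'\hat\xi_1=PGb+PX'Ee_1 .
$$
Since $0<D(1,1)\le C$, the middle expression shows that $b\ge0$. The last expression then gives
$$
b(k)\ge c\,P(k,\ell)\,b(\ell)-C\delta\qquad\text{for all }k,\ell. \tag{4.2}
$$
By (a), $\|b\|\ge1/2$, so some entry of $b$ is at least $1/(2\sqrt K)$. As $P$ is irreducible, every index is reached from this one in at most $K-1$ steps along positive entries of $P$. Apply (4.2) at each step and use $\delta\to0$. $\square$

### 4.3. Proof of Lemma 2.3

The point $f(\pi)$ is the convex combination of the $v_k$ with weights $b(k)\pi(k)/(b'\pi)$. If $F$ is a convex set of PMFs, then $f(F)$ is the intersection of the convex cone $\{aB'\pi:a>0,\ \pi\in F\}$ with the hyperplane $\{x:x(1)=1\}$, so it is convex.

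Since $\|B\|\le C$ and $b'\pi\ge c$, both $f$ and its derivative are bounded on the set of PMFs. This gives the two upper bounds. For the lower bound, apply (2.2) with $y=(B')^{-1}f(\tilde\pi)$ and $s=b'\pi$. Then $N(y)=\tilde\pi$ and $sy-\pi=s(B')^{-1}(f(\tilde\pi)-f(\pi))$. $\square$

### 4.4. Proof of Lemma 2.4

By (1.3), row $i$ of $U$ is a positive multiple of $(r_i+z_i)'$, where
$$
z_i=\frac{\|\theta\|}{\theta(i)\,b'\pi_i}\,E'e_i .
$$
Put $t_i=\|z_i\|$. By Lemma 2.2,
$$
\sum_it_i^2\le Cn\kappa^{-2}\|E\|_F^2\le Cn\delta^2,\qquad\text{and so}\qquad\sum_it_i\le Cn\delta .
$$
If $t_i\le1/2$, the untruncated ratio vector is $(r_i+z_i)/(1+z_i(1))$. It is within $Ct_i$ of $r_i$, so it is bounded and truncation leaves it unchanged. Thus $h_i\le Ct_i$. If $t_i>1/2$, truncation ensures $h_i\le CT$. In either case,
$$
\min\{h_i,1\}\le Ct_i,\qquad h_i\le C(t_i+Tt_i^2),\qquad h_i\le CTt_i .
$$
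These give the three claims in order, because $T\delta\le\mathrm{err}_n\le1$. $\square$

### 4.5. Proof of Lemma 2.5

Let $\rho=\sum_j\sum_{i\in S_j}\|\hat r_i-m_j\|^2$. Recall that $r_i=v_k$ for $i\in\mathcal N_k$. Lemmas 2.3–2.4 and (2.3) give
$$
\rho\le Cn\,\mathrm{err}_n^2+C|\mathcal M|/\log^2(n),\qquad\epsilon_K\le Cn\,\mathrm{err}_n^2+C|\mathcal M|, \tag{4.3}
$$
where the second bound comes from using $v_1,\dots,v_K$ as centers.

Let $Q$ attain $\epsilon_L$. Squaring $\mathrm{dist}(m_j,Q)\le\|m_j-\hat r_i\|+\mathrm{dist}(\hat r_i,Q)$ and summing over $i\in S_j$ gives
$$
|S_j|\,\mathrm{dist}(m_j,Q)^2\le2\rho+2\epsilon_L. \tag{4.4}
$$

In Case (A), $|S_j|\ge c|\mathcal M|$, while $\epsilon_J\le\rho\le C|\mathcal M|/\log(n)$ by (1.8) and (4.3). In Case (B), $|S_j|\ge c_1n$, while $\rho+\epsilon_J=o(n)$ by (4.3). So for $L=J$, (4.4) places a center within $o(1)$ of each $m_j$. These $J$ centers are distinct by (2.3).

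Now consider Case (A) with $K\le L<J$. The $J$ open balls of radius $g/2$ about the $m_j$ are disjoint, so one of them misses $Q$. Since $\rho=o(|\mathcal M|)$, (4.4) yields $\epsilon_L\ge c|\mathcal M|$. Also $\epsilon_L\le\epsilon_K\le C|\mathcal M|$ by (1.8) and (4.3). Hence $\epsilon_L/\epsilon_{L-1}$ is at least $c$ for $K<L<J$, and is at most $C/\log(n)$ for $L=J$. This proves $\hat L_n(A)=J$. $\square$

### 4.6. Proof of Lemma 2.6

First, consider the search (1.1), which is trivial in Case (B). Replacing every $\hat m_j$ by $m_j$ changes the objective of each $K$-subset by $o(1)$. After this replacement, the subset $\{1,\dots,K\}$ has objective 0, by Lemma 2.3.

Any other subset omits some $k\le K$. Each PMF $\gamma\ne e_k$ listed in (1.7) satisfies $c_4\le\|\gamma-e_k\|_1=2(1-\gamma(k))$. Thus all $m_j$ with $j\ne k$ belong to
$$
f\big(\{\pi:\pi(k)\le1-c_4/2\}\big).
$$
By Lemma 2.3, this set is convex and lies at distance at least $c$ from $m_k$. So the subset has objective at least $c$, and the search selects $\hat m_1,\dots,\hat m_K$.

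Next, consider the accuracy of these centers. Assign each node to a nearest center. Call a node *stray* if it is assigned to $\hat m_\ell$ but does not belong to $S_\ell$. If such a node $i$ belongs to some $S_j$, then (2.3) and Lemma 2.5 give
$$
g-o(1)\le\|\hat m_j-\hat m_\ell\|\le2\|\hat r_i-\hat m_j\|\le2h_i+o(1),
$$
so $h_i\ge g/3$. By Lemma 2.4, there are at most $Cn\delta$ such nodes. Nodes in no $S_j$ occur only in Case (B), where they number $|\mathcal M|\le Cn\delta$ by (2.1). Hence at most $Cn\delta$ nodes are stray.

For $k\le K$, the cluster $V_k$ of $\hat m_k$ differs from $\mathcal N_k$ only by stray nodes, so $|V_k|\ge c_1n/2$. An optimal $k$-means center is the mean of its cluster. Since $r_i=v_k$ on $\mathcal N_k$ and all $r_i$ are bounded,
$$
\|\hat m_k-v_k\|\le\frac1{|V_k|}\Big(\sum_{i\in V_k}h_i+C\,|V_k\setminus\mathcal N_k|\Big)\le C\delta.\qquad\square
$$

### 4.7. The giant component convention

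Let $p=\theta_{\min}^2$, so that $np/\log(n)\to\infty$ by (4.1). Edges within $\mathcal N_k$ have probability at least $p$. A union bound over the smaller side of a cut shows that $\mathcal N_k$ is disconnected with probability at most $\sum_{s\ge1}(ne^{-c_1np/2})^s$.

Every node $i$ has $\pi_i(k)\ge1/K$ for some $k$, and it has no neighbor in that $\mathcal N_k$ with probability at most $e^{-cnp}$. The same bound holds for the absence of edges between $\mathcal N_k$ and $\mathcal N_\ell$ when $P(k,\ell)>0$. Since $P$ is irreducible, the network is disconnected with probability at most $Cne^{-cnp}=o(n^{-3})$.
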